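\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Planning and Learning in Average Risk-aware MDPs:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

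\begin{document}
\maketitle

\begin{abstract}
Average risk-aware Markov decision processes model continuing tasks in which costs are assessed through a dynamic risk measure. Wang and Delage proved, by the ODE method, that relative value iteration (RVI) Q-learning converges almost surely in this model. We give a short and elementary proof of their theorem. The RVI operator ignores additive constants, and this makes it a strict contraction for a weighted sum of the infinity norm and the span-seminorm. After the error is divided by its running maximum, a single pathwise inequality yields both boundedness and convergence. The only outside results needed are Banach's fixed point theorem and the convergence of $L^2$-bounded martingales. Two hypotheses of the original theorem, asymptotic coherence of the risk map and homogeneity of the reference function, turn out to be unnecessary.
\end{abstract}

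\section{Introduction}
When a task has no natural end, it is commonly modeled as an average cost Markov decision process (MDP). Such a model can be solved by relative value iteration (RVI) if the transition kernel is known \citep{Puterman1994}, and by RVI Q-learning if it can only be sampled \citep{Abounadi2001}. \citet{Shen2013} developed a version of the model in which expectations give way to risk maps, and \citet{WangDelage2025} carried both algorithms over to it.

This paper concerns the main theorem of \citet[Section 4.1]{WangDelage2025}: risk-aware RVI Q-learning converges almost surely to a solution of the optimality equation. Their proof, the only one we know of, follows the ODE method. It compares the mean ODE of the algorithm with a second, non-expansive ODE, which converges by a theorem of \citet{Borkar1997}. It then studies a third ODE, a scaling limit, so as to apply the stability and convergence theorems of \citet{BorkarMeyn2000}. This takes nine lemmas, on top of an analysis of the noiseless iteration that rests on \citet{Shen2013}. For the scaling limit to exist, the risk map is assumed to be asymptotically coherent and the reference function to be homogeneous.

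The closest ODE-free analyses come from the risk-neutral literature. \citet{Bravo2024} and \citet{Kar2026} treat RVI Q-learning through an auxiliary non-expansive iteration, and \citet{Chen2025} develop a Lyapunov theory for seminorm contractions. Control of the span alone does not settle the present problem, since the variance of the noise may grow with the infinity norm of the iterate, which the span does not bound. For contractions in a true norm, almost sure convergence is well known. \citet{Tsitsiklis1994} proves it for weighted infinity norms, by one argument for boundedness and another for convergence. For a general norm, one can smooth the squared norm \citep{Chen2020} and apply an almost-supermartingale theorem \citep{Nguyen2026}. \citet{Chandak2026} avoids smoothing, and obtains mean-square and concentration bounds for step sizes of order $1/n$ through an induction that keeps the iterates under control.

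The proof given here needs no ODE, no smoothing and no separate stability argument. Its contributions are the following.
\begin{enumerate}
\item \textbf{Planning:} We show that the RVI operator is a strict contraction in an explicit norm (Lemma \ref{lem-contraction}). Existence, uniqueness and geometric convergence follow at once. Subtracting the Doeblin minorant to expose a discounted operator is a classical device \citep{Ross1968}, and span contraction for risk maps is due to \citet{Shen2013}. The step we add is the passage from the span to a norm. Tuning a weight in a norm to force a contraction is in the spirit of \citet{Hairer2011}.
\item \textbf{Learning:} We obtain the Q-learning theorem, without the two scaling hypotheses, from one lemma on noisy contractions (Lemma \ref{lem-SA}). The statement of that lemma is of the known type just described, and we prove it in full. Rescaling by a bound on the iterates goes back to \citet{Tsitsiklis1994} and \citet{Jaakkola1994}; see also \citet{Abounadi2002}. Absorbing the noise into the iterate is standard too \citep{Kushner2003, Bravo2024, Chandak2026}. We observe that, when the two devices are combined, each rescaling is just a convex combination, so that one inequality does all the work.
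\end{enumerate}
For completeness, we also give brief proofs of the two results that \citet[Section 4.2]{WangDelage2025} use to verify the hypotheses of their theorem for concrete risk measures.

Section \ref{sec-prelim} sets up the model. Sections \ref{sec-based} and \ref{sec-free} state the results for planning and for learning, and Section \ref{sec-conclusion} discusses their limits. All proofs are in Appendix \ref{app-proofs}. That of the main theorem, Theorem \ref{thm-main}, consists of Appendices \ref{app-planning} and \ref{app-learning}.

\section{Preliminaries}\label{sec-prelim}
\textit{Notations:} For a finite set $\Omega$, let $\mcL(\Omega)$ be the space of real functions on $\Omega$, ordered pointwise. Scalars are identified with constant functions. We write $\norm{v}_\infty:=\max|v|$ and $\norm{v}_{sp}:=\max v-\min v$. Centering the range of $v$ at zero shows that
\begin{equation}\label{eq-center}
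\min_{\lambda\in\mbR}\norm{v-\lambda}_\infty=\tfrac12\norm{v}_{sp}.
\end{equation}

\subsection{Risk Maps}
Fix finite sets $\mcX$ of states and $\mcA$ of actions, put $\mcK:=\mcX\times\mcA$, and let $P(\cdot|x,a)$ be a transition kernel. A functional $\rho:\mcL(\mcX)\to\mbR$ is a \emph{monetary risk measure} if it is nondecreasing, $\rho(0)=0$, and $\rho(v+\lambda)=\rho(v)+\lambda$ for all $v$ and all $\lambda\in\mbR$. A \emph{risk map} assigns to each $(x,a)\in\mcK$ a monetary risk measure $\mcR_{x,a}$ on $(\mcX,P(\cdot|x,a))$.

\subsection{Average Risk-aware MDPs}
Let $c\in\mcL(\mcK)$ be the cost and $x_0$ the initial state. A decision rule $\pi$ gives a distribution $\pi(\cdot|x)$ on $\mcA$ for each state $x$, and defines the operator
\[
\mcG^\pi(v)(x):=\sum_{a\in\mcA}\pi(a|x)\{c(x,a)+\mcR_{x,a}(v)\}.
\]
The nested total risk and the average risk of a Markov policy $\bm\pi=(\pi_0,\pi_1,\dots)$ are
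\[
J_T(\bm\pi):=(\mcG^{\pi_0}\circ\cdots\circ\mcG^{\pi_T})(0)(x_0),\qquad
J_\infty(\bm\pi):=\limsup_{T\to\infty}J_T(\bm\pi)/T .
\]
A policy is optimal if it attains $J^*:=\inf_{\bm\pi}J_\infty(\bm\pi)$, and stationary if it uses the same rule at all times.

\subsection{Average Risk Optimality Equation}
A pair $(g,h)\in\mbR\times\mcL(\mcX)$ solves the average risk optimality equation (AROE) if
\begin{equation}\label{eq-AROE}
g+h(x)=\min_{a\in\mcA}\{c(x,a)+\mcR_{x,a}(h)\},\quad\forall x\in\mcX.
\end{equation}
Solvability will be a consequence of the next condition.

\begin{assumption}[Doeblin type condition]\label{as-Doeblin}
For some $\alpha\in(0,1)$ and some monetary risk measure $\nu$, the functional $\mcR_{x,a}-\alpha\nu$ is nondecreasing on $\mcL(\mcX)$ for every $(x,a)\in\mcK$.
\end{assumption}

This is the condition that \citet{WangDelage2025} adapt from \citet{Shen2013}, except that we do not need $\nu$ to be coherent.

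\section{Model-based Algorithms}\label{sec-based}
For $q\in\mcL(\mcK)$, write $\underline{q}(x):=\min_a q(x,a)$. The Bellman operators for values and for Q-factors are
\[
\mcG(v)(x):=\min_{a\in\mcA}\{c(x,a)+\mcR_{x,a}(v)\},\qquad
\mcH(q)(x,a):=c(x,a)+\mcR_{x,a}(\underline{q}).
\]
Risk-aware RVI and relative Q-factor iteration are the recursions
\begin{equation}\label{eq-RVI}
V_{n+1}=\mcG(V_n)-f(V_n),\qquad Q_{n+1}=\mcH(Q_n)-f(Q_n),
\end{equation}
where the real-valued reference function $f$ is defined on $\mcL(\mcX)$ and on $\mcL(\mcK)$, respectively.

\begin{assumption}\label{as-f}
There is an $L\ge0$ such that $|f(v)-f(w)|\le L\norm{v-w}_\infty$ and $f(v+\lambda)=f(v)+\lambda$ for all $v,w$ in the domain of $f$ and all $\lambda\in\mbR$.
\end{assumption}

Adding a constant to $V_n$ or $Q_n$ does not change the next iterate in \eqref{eq-RVI}. The span of the difference of two inputs thus controls the whole difference of the outputs, which suggests a norm that weights the span heavily.

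\begin{lemma}\label{lem-contraction}
Let assumptions \ref{as-Doeblin} and \ref{as-f} hold, and let $\mcT:=\mcB-f$ with $\mcB\in\{\mcG,\mcH\}$. Then $\mcT$ is a contraction of modulus $1-\alpha/2$ for the norm
\[
\norm{v}_\theta:=\norm{v}_\infty+\theta\norm{v}_{sp},\qquad \theta:=(1+L)/\alpha .
\]
\end{lemma}

The two planning theorems of \citet[Section 3]{WangDelage2025} follow, together with a rate.

\begin{thm}\label{thm-planning}
Under assumptions \ref{as-Doeblin} and \ref{as-f}, the recursions \eqref{eq-RVI} have unique fixed points $V^*$ and $Q^*$, and each step multiplies the $\norm{\cdot}_\theta$-distance to the fixed point by at most $1-\alpha/2$. The pairs $(f(V^*),V^*)$ and $(f(Q^*),\underline{Q}^*)$ solve the AROE, and $f(V^*)=f(Q^*)=J^*$. Every stationary deterministic policy that selects an element of $\argmin_a Q^*(x,a)$ at each state $x$ is optimal.
\end{thm}

\section{Model-free Algorithms}\label{sec-free}
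We first state the main theorem for an abstract estimator of $\mcH$, and then recall how such an estimator is built.

\subsection{Risk-aware RVI Q-learning}
Starting from any $Q_0\in\mcL(\mcK)$, the algorithm draws a fresh estimate $\hat\mcH(Q_n)$ of $\mcH(Q_n)$ at each step and sets
\begin{equation}\label{eq-Qlearning}
Q_{n+1}=Q_n+\gamma_n\big(\hat\mcH(Q_n)-f(Q_n)-Q_n\big).
\end{equation}
Let $\mcF_n$ be generated by $Q_0$ and the draws made in steps $0,\dots,n-1$.

\begin{assumption}\label{as-noise}
There is a constant $C$ such that, for all $n$ and all $(x,a)\in\mcK$, almost surely
\[
\mbE[\hat\mcH(Q_n)\mid\mcF_n]=\mcH(Q_n),\qquad
\operatorname{Var}[\hat\mcH(Q_n)(x,a)\mid\mcF_n]\le C(1+\norm{Q_n}_\infty^2).
\]
\end{assumption}

\begin{assumption}\label{as-steps}
The step sizes are numbers $\gamma_n\ge0$ with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.
\end{assumption}

\begin{thm}\label{thm-main}
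Under assumptions \ref{as-Doeblin}, \ref{as-f}, \ref{as-noise} and \ref{as-steps}, the following hold almost surely.
\begin{enumerate}
\item[(1)] The iterates \eqref{eq-Qlearning} converge to the fixed point $Q^*$ of Theorem \ref{thm-planning}. In particular, the limit gives the solution $g^*=f(Q^*)$, $h^*=\min_aQ^*(\cdot,a)$ of the AROE.
\item[(2)] For all large $n$, we have $\argmin_aQ_n(x,a)\subseteq\argmin_aQ^*(x,a)$ at every state $x$. From then on, every stationary deterministic policy that is greedy for $Q_n$ is optimal. If each $Q^*(x,\cdot)$ has a single minimizer, the greedy policy is eventually constant.
\end{enumerate}
\end{thm}

\citet{WangDelage2025} assume in addition that $s^{-1}\mcR_{x,a}(s\,\cdot)$ converges locally uniformly as $s\to\infty$ (asymptotic coherence), and that $f(\lambda q)=\lambda f(q)$ for all real $\lambda$ (homogeneity).

\begin{remark}
The original statement says that the greedy policy converges to an optimal one. What its proof establishes is the inclusion in (2), and when $Q^*$ has ties the statement must be read in this sense. To see why, take one state, two actions, $c=0$, $f(q)=q(1)$ and $\gamma_n=1/(n+1)$. Let the estimator be exact for action $2$ and add an independent fair sign for action $1$. All the original hypotheses hold. Yet $n(Q_n(1)-Q_n(2))$ is a simple random walk, so the greedy policy almost surely switches between the two optimal actions infinitely often.
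\end{remark}

\subsection{Construction of an Unbiased Estimator}
This subsection is not used in the proof of Theorem \ref{thm-main}. \citet{WangDelage2025} meet Assumption \ref{as-noise} with the multi-level Monte Carlo estimator of \citet{Blanchet2015}, which \citet{WangY2023} had applied to robust MDPs. The estimator evaluates the risk measure at empirical distributions, so we state their continuity condition in the form that covers these, as it is used in their proof.

\begin{assumption}\label{as-Wass}
Each $\mcR_{x,a}(v)$ is a function $\varrho_{x,a}$ of the law of $v$ under $P(\cdot|x,a)$, where $\varrho_{x,a}$ is defined on the finitely supported laws on $\mbR$ and is $\mathfrak L$-Lipschitz for the 1-Wasserstein distance.
\end{assumption}

Given $q$ and $(x,a)$, put $v:=c(x,a)+\underline{q}$ and let $x_1',x_2',\dots$ be i.i.d.\ with law $P(\cdot|x,a)$. For a finite nonempty index set $I$, let $\varrho_I$ be the value of $\varrho_{x,a}$ at the empirical law of $(v(x_i'))_{i\in I}$. Split $\{1,\dots,2^{k+1}\}$ into its even and odd parts $E_k$ and $O_k$. Independently of the samples, draw $N$ equal to $k\ge0$ with probability $p_k:=r(1-r)^k$, and set
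\begin{equation}\label{eq-MLMC}
\hat\mcH(q)(x,a):=\varrho_{\{1\}}+\Delta_N/p_N,\qquad
\Delta_k:=\varrho_{E_k\cup O_k}-\tfrac12(\varrho_{E_k}+\varrho_{O_k}).
\end{equation}

\begin{thm}\label{thm-MLMC}
Under Assumption \ref{as-Wass}, the estimator \eqref{eq-MLMC} with $0<r<1/2$, drawn afresh at each step, satisfies Assumption \ref{as-noise}.
\end{thm}

Now fix $0<\epsilon\le\Lambda<\infty$. Let $\ell:\mbR\to\mbR$ vanish at $0$ and have all its difference quotients in $[\epsilon,\Lambda]$, and let $\phi:[0,1]\to[\epsilon,\Lambda]$ have integral $1$. The utility-based shortfall risk (UBSR), the optimized certainty equivalent (OCE) and the spectral risk of a random cost $Y$ with quantile function $F_Y^{-1}$ are, respectively,
\begin{equation}\label{eq-examples}
\inf\{m:\mbE[\ell(Y-m)]\le0\},\qquad
\inf_{m\in\mbR}\{m+\mbE[\ell(Y-m)]\},\qquad
\int_0^1\phi(\beta)F_Y^{-1}(\beta)\,d\beta .
\end{equation}
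For the OCE we also require $\ell(t)\ge t$ for all $t$, which makes it finite and normalized. For convex $\ell$ this is the usual condition $1\in\partial\ell(0)$.

\begin{thm}\label{thm-examples}
Suppose that some state $\bar x$ has $P(\bar x|x,a)>0$ for all $(x,a)\in\mcK$, and that the risk map applies one of the measures \eqref{eq-examples}. Then assumptions \ref{as-Doeblin} and \ref{as-Wass} hold. Hence, under assumptions \ref{as-f} and \ref{as-steps}, Theorem \ref{thm-main} covers the estimator \eqref{eq-MLMC} with $0<r<1/2$.
\end{thm}

Since asymptotic coherence no longer has to be checked, no convexity or concavity is asked of $\ell$.

\section{Conclusion and Future Research}\label{sec-conclusion}
Under the Doeblin type condition, risk-aware RVI iterates a contraction, and RVI Q-learning is a noisy averaged version of that iteration. This accounts for the convergence theorems of \citet{WangDelage2025} under fewer hypotheses. Our argument relies on all coordinates sharing one step size, and on the contraction taking place in one step. It therefore does not cover their off-policy algorithm for UBSR, nor ergodicity conditions that take effect only after several transitions. Both are natural subjects for further work.

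\appendix
\section{Proofs}\label{app-proofs}

\subsection{Proof of Lemma \ref{lem-contraction} and Theorem \ref{thm-planning}}\label{app-planning}

\begin{proof}[Proof of Lemma \ref{lem-contraction}]
We prove the stronger bound
\[
\norm{\mcT(v)-\mcT(w)}_\theta\le(1-\alpha/2)\,\theta\norm{v-w}_{sp}.
\]
Neither side changes when a constant is added to $w$. By \eqref{eq-center}, we may thus assume that $w-s\le v\le w+s$, where $s:=\frac12\norm{v-w}_{sp}$.

Define $\mcD$ by the same formula as $\mcB$, with $\mcR_{x,a}-\alpha\nu$ in place of $\mcR_{x,a}$. Both operators are nondecreasing, $\mcD$ by Assumption \ref{as-Doeblin}. Moreover, $\mcB(w\pm s)=\mcB(w)\pm s$ and $\mcD(w\pm s)=\mcD(w)\pm(1-\alpha)s$. Therefore
\[
\norm{\mcB(v)-\mcB(w)}_\infty\le s,\qquad \norm{\mcD(v)-\mcD(w)}_\infty\le(1-\alpha)s .
\]
The first bound gives $\norm{\mcT(v)-\mcT(w)}_\infty\le(1+L)s=\alpha\theta s$. Since $\nu$ does not depend on $(x,a)$, the values of $\mcT-\mcD$ are constant functions, so the second gives $\norm{\mcT(v)-\mcT(w)}_{sp}\le2(1-\alpha)s$. Together,
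\[
\norm{\mcT(v)-\mcT(w)}_\theta\le\alpha\theta s+2(1-\alpha)\theta s=(1-\alpha/2)\,\theta\norm{v-w}_{sp}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-planning}]
Lemma \ref{lem-contraction} and Banach's theorem give the unique fixed points and the rate. The equation $f(V^*)+V^*=\mcG(V^*)$ is the AROE. The equation for $Q^*$ reads
\[
f(Q^*)+Q^*(x,a)=c(x,a)+\mcR_{x,a}(\underline{Q}^*).
\]
Minimizing over $a$ turns it into the AROE, and the two sides have the same minimizers.

Optimality follows by the usual verification argument. Let $(g,h)$ solve the AROE. Each $\mcG^\pi$ is nondecreasing, commutes with adding constants, and satisfies $\mcG^\pi(h)\ge h+g$, with equality if $\pi$ selects minimizers in \eqref{eq-AROE}. Apply $\mcG^{\pi_0}\circ\cdots\circ\mcG^{\pi_T}$ to $h-\norm{h}_\infty\le0\le h+\norm{h}_\infty$. This gives $J_T(\bm\pi)\ge(T+1)g-2\norm{h}_\infty$ for every policy, and $J_T(\bm\pi)\le(T+1)g+2\norm{h}_\infty$ for a policy that always selects minimizers. Hence $g=J^*$ and such a policy is optimal.
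\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}\label{app-learning}

\begin{lemma}\label{lem-SA}
Let $\norm{\cdot}$ be a norm on $\mbR^d$, let $\delta\in(0,1)$ and $C'<\infty$, and let Assumption \ref{as-steps} hold. Suppose that the random vectors $y_n,u_n,M_n$ are adapted to a filtration $(\mcF_n)$ and satisfy, almost surely,
\begin{gather*}
y_{n+1}=(1-\gamma_n)y_n+\gamma_n(u_n+M_{n+1}),\qquad \norm{u_n}\le(1-\delta)\norm{y_n},\\
\mbE[M_{n+1}\mid\mcF_n]=0,\qquad \mbE[\norm{M_{n+1}}^2\mid\mcF_n]\le C'(1+\norm{y_n}^2).
\end{gather*}
Then $y_n\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $b_n:=\max\{1,\norm{y_0},\dots,\norm{y_n}\}$. It suffices to show that $y_n/b_n\to0$. Indeed, $b_n>b_{n-1}$ forces $\norm{y_n}/b_n=1$, so $b_n$ is then eventually constant.

The vectors $M_{k+1}/b_k$ are martingale differences with $\mbE\norm{M_{k+1}/b_k}^2\le2C'$. As $\sum_k\gamma_k^2<\infty$, the partial sums of $\sum_k\gamma_kM_{k+1}/b_k$ form an $L^2$-bounded martingale in each coordinate, and so converge almost surely. Fix an outcome for which they do, and put
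\[
w_n:=\sum_{k\ge n}\gamma_k\frac{M_{k+1}}{b_k},\qquad
z_n:=\frac{y_n}{b_n}+w_n,\qquad
t_n:=\frac{b_n}{b_{n+1}}\in(0,1].
\]
Then $w_n\to0$, and it remains to show that $z_n\to0$. We have $z_{n+1}=t_n(y_{n+1}/b_n+w_{n+1})+(1-t_n)w_{n+1}$. Inserting the recursion and using $\gamma_nM_{n+1}/b_n+w_{n+1}=w_n$ gives
\begin{equation}\label{eq-convex}
z_{n+1}=t_n\big[(1-\gamma_n)z_n+\gamma_n(u_n/b_n+w_n)\big]+(1-t_n)w_{n+1}.
\end{equation}
Let $\varepsilon>0$. For all large $n$ we have $\gamma_n\le1$ and $\norm{w_n}\le\delta\varepsilon/2$, and hence
\[
\norm{u_n/b_n+w_n}\le(1-\delta)\norm{z_n-w_n}+\norm{w_n}\le(1-\delta)\norm{z_n}+\delta\varepsilon .
\]
Taking norms in the convex combination \eqref{eq-convex}, and using $\norm{w_{n+1}}\le\varepsilon$, we obtain for all large $n$
\[
\norm{z_{n+1}}-\varepsilon\le t_n(1-\delta\gamma_n)\,(\norm{z_n}-\varepsilon).
\]
The factors $t_n(1-\delta\gamma_n)$ lie in $[0,\mathrm{e}^{-\delta\gamma_n}]$, so their product tends to $0$. Thus $\limsup_n\norm{z_n}\le\varepsilon$, and $\varepsilon$ was arbitrary.
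\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $\mcT:=\mcH-f$. Since $\mcT(Q^*)=Q^*$, the update \eqref{eq-Qlearning} is the recursion of Lemma \ref{lem-SA} for
\[
y_n:=Q_n-Q^*,\qquad u_n:=\mcT(Q_n)-\mcT(Q^*),\qquad M_{n+1}:=\hat\mcH(Q_n)-\mcH(Q_n).
\]
Take the norm $\norm{\cdot}_\theta$ and $\delta=\alpha/2$. Lemma \ref{lem-contraction} gives the bound on $u_n$. Assumption \ref{as-noise} gives the conditions on $M_{n+1}$, because
\[
\norm{M_{n+1}}_\theta^2\le(1+2\theta)^2\sum_{(x,a)\in\mcK}M_{n+1}(x,a)^2
\quad\text{and}\quad
\norm{Q_n}_\infty\le\norm{Q^*}_\infty+\norm{y_n}_\theta .
\]
Hence $Q_n\to Q^*$ almost surely, which with Theorem \ref{thm-planning} proves (1).

On this event, each of the finitely many strict inequalities $Q^*(x,a)>Q^*(x,a')$ also holds for $Q_n$ once $n$ is large. An action that fails to minimize $Q^*(x,\cdot)$ then fails to minimize $Q_n(x,\cdot)$. This is the inclusion in (2), and the rest of (2) follows from it and Theorem \ref{thm-planning}.
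\end{proof}

\subsection{Proof of Theorem \ref{thm-MLMC}}
The telescoping argument is the standard one, also used by \citet{WangDelage2025}. On a finite state space, a variance computation can replace their appeal to Wasserstein concentration inequalities.

\begin{proof}
As the draws are independent of the past, we may fix $q$ and $(x,a)$. Put $e_I:=\varrho_I-\mcH(q)(x,a)$, and let $\hat P_I$ be the empirical law of $(x_i')_{i\in I}$. Turning $\hat P_I$ into $P(\cdot|x,a)$ requires moving a mass $\frac12\sum_y|\hat P_I(y)-P(y|x,a)|$, and each move changes $v$ by at most $2\norm{v}_\infty$. By Assumption \ref{as-Wass} and the Cauchy--Schwarz inequality,
\[
\mbE[e_I^2]\le\mathfrak L^2\norm{v}_\infty^2\,|\mcX|\sum_{y\in\mcX}\operatorname{Var}[\hat P_I(y)]\le\frac{\sigma^2}{|I|},
\qquad \sigma^2:=\mathfrak L^2|\mcX|\,(\norm{c}_\infty+\norm{q}_\infty)^2 .
\]
Since $\Delta_k=e_{E_k\cup O_k}-\frac12(e_{E_k}+e_{O_k})$, Minkowski's inequality gives $\mbE[\Delta_k^2]\le4\sigma^22^{-k}$. The error of the estimator is $e_{\{1\}}+\Delta_N/p_N$, so its second moment is at most
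\[
2\sigma^2+2\sum_{k\ge0}\frac{\mbE[\Delta_k^2]}{p_k}\le\sigma^2\Big(2+\frac8r\sum_{k\ge0}(2-2r)^{-k}\Big).
\]
The series converges for $r<1/2$, which proves the variance bound. Finally, let $m_k$ be the common value of $\mbE[e_I]$ for $|I|=2^k$, so that $m_k\to0$ and $\mbE[\Delta_k]=m_{k+1}-m_k$. As $\sum_k\mbE|\Delta_k|<\infty$, the mean of the error is $m_0+\sum_k(m_{k+1}-m_k)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-examples}}
Both assumptions follow from one two-sided estimate. Its lower half is the argument of \citet{WangDelage2025}. The Wasserstein continuity that comes from its upper half appears in \citet{Prashanth2022}.

\begin{proof}
Let $\rho$ be one of the measures \eqref{eq-examples}. We claim that there are constants $\kappa_1,\kappa_2>0$ such that, for all $Y\ge Y'$ on any finite probability space,
\begin{equation}\label{eq-twosided}
\kappa_1\mbE[Y-Y']\le\rho(Y)-\rho(Y')\le\kappa_2\mbE[Y-Y'].
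\end{equation}
For the OCE, these bounds hold with $(\kappa_1,\kappa_2)=(\epsilon,\Lambda)$ for the objectives at each fixed $m$, and so for their infima. For the spectral measure they hold with the same constants, since $F_Y^{-1}-F_{Y'}^{-1}$ is nonnegative and has integral $\mbE[Y-Y']$. For the UBSR, $\rho(Y)$ is the zero of the decreasing bijection $m\mapsto\mbE[\ell(Y-m)]$ of $\mbR$. Subtracting the equations for $Y$ and $Y'$ gives $\mbE[W(Y-Y'-\rho(Y)+\rho(Y'))]=0$ for some random slope $W\in[\epsilon,\Lambda]$. Thus $\rho(Y)-\rho(Y')=\mbE[W(Y-Y')]/\mbE[W]$, and \eqref{eq-twosided} holds with $(\kappa_1,\kappa_2)=(\epsilon/\Lambda,\Lambda/\epsilon)$.

The lower bound gives Assumption \ref{as-Doeblin} with $\nu(v):=v(\bar x)$ and any $\alpha\in(0,1)$ not exceeding $\kappa_1\min_{x,a}P(\bar x|x,a)$. For arbitrary $Y$ and $Y'$, monotonicity and the upper bound give
\[
\rho(Y)-\rho(Y')\le\rho(\max\{Y,Y'\})-\rho(Y')\le\kappa_2\mbE|Y-Y'|.
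\]
Exchanging $Y$ and $Y'$, and minimizing over the couplings of two finitely supported laws, gives Assumption \ref{as-Wass} with $\mathfrak L=\kappa_2$. The last assertion then follows from Theorem \ref{thm-MLMC}.
\end{proof}

\end{document}
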